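# Almost-Sure Noise Bounds Are as Hard as Mean-Square Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient noise can be controlled in mean square or for every sample. Lower bounds under the stronger assumption have needed a new construction for each function class, and several are missing. We give general transformations that produce them.

For every problem closed under direct sums, and at every budget, the worst-case Bayes risk under noise of radius $\sigma$ equals the one under noise of variance $\sigma^2$. This covers smooth nonconvex, Polyak–Łojasiewicz (PL), convex, and monotone problems. For these classes, every lower bound under mean-square $H$-Lipschitz noise also holds for scalar sample losses whose noise is bounded and $(2H+\eta)$-Lipschitz for every sample. This second result applies to randomized algorithms whose queries have dimension-independent range and separation.

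For finite sums, we lift any tridiagonal linear system to $n$ individually smooth components. When $\kappa\ge\sqrt n$, this determines the complexity $\Theta(n^{3/4}\sqrt\kappa\log(1/\varepsilon))$ of strongly convex sums of smooth functions, and the complexity $\Theta(\sqrt n\,\kappa\log(1/\varepsilon))$ of sums of smooth strongly convex–concave functions. Both lower bounds use quadratics and hold for unrestricted randomized algorithms.

## 1 Introduction

Analyses of stochastic optimization use two kinds of assumptions. Mean-square assumptions bound the variance of the noise and its average variation between two points. Almost-sure assumptions impose the same bounds on each sample. Learning problems with bounded data often satisfy the latter, while the classical hard instances satisfy only the former, because they put the useful information into rare, large responses.

Anonymous (2026) recently closed this gap for the main rates in four classes of objectives, answering a question of Arjevani et al. (2023). The proofs build sample losses for each geometry around an observation drawn from the Poisson kernel. In each case the rate turns out to equal the mean-square rate. We ask whether this agreement follows from a principle that applies without knowing the rate or the hard instance.

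It does, and the relevant property is closure under direct sums. For any problem with this property, bounding the noise radius leaves the worst-case Bayes risk unchanged, including its constant (Theorem 1). Samplewise smoothness needs more work, since direct sums do not reduce operator norms. We obtain it by making the samples into coordinates of the domain (Theorem 2).

Finite sums pose a further difficulty, because an algorithm returns to the same component at points that depend on it. Here the rates under individual smoothness were themselves unknown. The gap was as large as $n^{1/4}$ for strongly convex sums of nonconvex functions and $n^{1/2}$ for saddle problems. We close both gaps by replacing a chain with a tree (Theorem 3 and Corollary 4).

The models are in Section 2 and the results in Section 3. Sections 4 and 5 cover the proof ideas and earlier work. The appendices contain the full proofs.

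## 2 Models and complexity criteria

An *instance* consists of a finite-dimensional Euclidean space $E$, a Borel field $G:E\to E$, and a Borel loss $\ell:E\to[0,\infty)$. In minimization, $G=\nabla F$. A *problem* is a set of instances. A sample $\xi$, drawn from a standard Borel space, gives the response $G(x)+\zeta(x;\xi)$, where $\zeta$ is jointly Borel and $\mathbb E\zeta(x;\xi)=0$. The mean-square assumptions are

$$\mathbb E\|\zeta(x;\xi)\|^2\le\sigma^2, \tag{1}$$
$$\mathbb E\|\zeta(x;\xi)-\zeta(y;\xi)\|^2\le H^2\|x-y\|^2. \tag{2}$$

Their almost-sure versions require, for all $x,y,\xi$,

$$\|\zeta(x;\xi)\|\le\sigma, \tag{3}$$
$$\|\zeta(x;\xi)-\zeta(y;\xi)\|\le H\|x-y\|. \tag{4}$$

An algorithm has $N$ rounds. In each it chooses $K$ points and then sees the responses of one fresh sample at all of them, with the exact values of $F$. It may be randomized, and its output $\widehat x$ is arbitrary.

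As in Arjevani et al. (2023), we measure distributional complexity. A *prior* is a jointly Borel random choice of an instance and its noise on a common space. It has *level* $r$ against a set of algorithms if, for some finite $\Lambda$, each of them satisfies

$$\mathbb E\min\{\ell(\widehat x),\Lambda\}\ge r.$$

Thus a lower bound of the form "$\ell(\widehat x)\ge\varepsilon$ with probability $p$" gives level $p\varepsilon$. The *worst-case Bayes risk* is the supremum of the levels against all algorithms. We denote it by $\mathcal R^{\rm ms}_{N,K}(\sigma)$ under (1) and by $\mathcal R^{\rm as}_{N,K}(\sigma)$ under (3).

The *direct sum* of finitely many instances, with weights $p_i>0$ summing to one, is defined on $\prod_iE_i$ by

$$\langle x,y\rangle=\sum_ip_i\langle x_i,y_i\rangle,\qquad G(x)=(G_i(x_i))_i,\qquad \ell(x)=\sum_ip_i\ell_i(x_i).$$

Its objective is $\sum_ip_iF_i(x_i)$. We call a problem *Euclidean* if:

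- it is closed under direct sums and linear isometries;
- each $G$ is Lipschitz and each $\ell$ is continuous;
- for some fixed $\lambda$, each instance extends within the problem to every $E\times\mathbb R^D$, with field $(G(y),\lambda z)$ and loss at least $\ell(y)$ at $(y,z)$.

The following problems are Euclidean, since their defining inequalities can be averaged over the summands. Take $\lambda=\mu$ under strong convexity and $\lambda=0$ otherwise.

- $L$-smooth objectives with $F(0)-F_\star\le\Delta$ and loss $\|\nabla F\|^2$.
- The $\mu$-PL or $\mu$-strongly convex members of that class, with loss $F-F_\star$.
- $L$-smooth convex or $\gamma$-quasar-convex objectives with $\|x_\star\|\le R$ and either loss.
- $L$-Lipschitz monotone fields with a zero of norm at most $R$ and loss $\|G\|^2$.

For a *finite sum* $G=n^{-1}\sum_iG_i$, we count queries. A query selects an index $i$ and a point $x$. It returns $G_i(x)$ and the exact values of the component and the average. It also returns the proximal point $(I+hG_i)^{-1}(x)$ for a chosen $h$, when this inverse exists. *Individual smoothness* means that every $G_i$ is $L$-Lipschitz.

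## 3 Matching complexity bounds

### 3.1 The noise radius

**Theorem 1 (Radius and variance).** *For every problem closed under direct sums and all $N,K,\sigma$,*

$$\mathcal R^{\rm as}_{N,K}(\sigma)=\mathcal R^{\rm ms}_{N,K}(\sigma).$$

The theorem assumes no smoothness and places no restriction on algorithms. Applied to the prior of Arjevani et al. (2023), it gives the bounded-noise lower bound $\Omega(\Delta L\sigma^2\varepsilon^{-4})$. It applies equally to problems whose optimal rate is unknown. The noise it constructs need not be a gradient field. The next theorem supplies that property as well.

### 3.2 Samplewise smoothness and scalar losses

A *linear method* has a fixed array $c$ and queries

$$x_{tk}=\sum_{s<t}\sum_{l\le K}c_{tk,sl}\,g_{sl},$$

where $g_{sl}$ is the response at $x_{sl}$. Its output $\widehat x_c$ has the same form with $t=N+1$. These methods are zero-respecting in the sense of Carmon et al. (2020).

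An algorithm is *$B$-regular* if all its points, including the output, have norm at most $B$, and distinct points within a round are at least $1/B$ apart. We also let it see sample values at its queries, and the value of $F$ at $B$ further points for free. The number $B$ may be arbitrarily large, but it is fixed before the dimension.

**Theorem 2 (Samplewise and mean-square smoothness).** *Let $\sigma>0$ and $0\le H<\infty$. Suppose a prior on a Euclidean problem satisfies (1) and (2) and has level $r$ against linear methods. For every $B\ge1$ and $\eta>0$, there is a prior on the same problem with the following properties.*

1. *The noise is the gradient of a bounded scalar function with mean zero. It satisfies (3) with $\sigma$ and (4) with $2H+\eta$.*
2. *Every $B$-regular algorithm with the same $N$ and $K$ has $\ell(\widehat x)\ge r-\eta$ with probability at least $1-\eta$.*

*If the noise need not be a gradient, $2H+\eta$ can be replaced by $H+\eta$.*

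It is therefore enough to prove a mean-square lower bound for zero-respecting algorithms. The theorem then provides bounded noise, smooth scalar losses, and failure probability close to one, at the same budget.

### 3.3 Finite sums with individually smooth components

For a tridiagonal system $Jz=e_0$, a Krylov method reaches one new coordinate per matrix product. The next result raises this cost to order $n$, while the off-diagonal part grows in norm only by order $\sqrt n$.

**Theorem 3 (Lifting a linear chain).** *Let $J$ be a tridiagonal matrix indexed by $0,\dots,T$, where $T\ge1$. Assume $J+J^\top\succ0$ and that the off-diagonal entries have magnitude at most $\tau$. Let $Jz$ be a multiple of $e_0$. For $n\ge12$ and $N\ge1$, there is a random finite sum $G_i(x)=(D+C_i)x-b$ with the following properties.*

1. *The matrix $D$ is symmetric, and its eigenvalues are diagonal entries of $J$. Each $\|C_i\|\le2\tau\sqrt n$. There are two known orthogonal blocks that $D$ preserves and each $C_i$ exchanges. If the off-diagonal part of $J$ is symmetric or skew-symmetric, so is each $C_i$.*
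2. *The average of the matrices $D+C_i$ is orthogonally similar to a direct sum of principal submatrices of $J$. The zero $x_\star$ of $G$ has norm $\|z\|$.*
3. *Every randomized algorithm making $N$ queries satisfies, with probability at least $1/2$,*
$$\|\widehat x-x_\star\|^2\ge\frac14\sum_{t\ge12N/n}z_t^2.$$

Queries and outputs are unrestricted here. Every symmetric system is tridiagonal in its Lanczos basis, so the theorem applies to any strongly convex quadratic.

**Table 1.** Finite sums of $L$-smooth components, with $\kappa=L/\mu$ and $\|x_\star\|\le R$. The third column gives the strongest earlier bounds known to us under individual smoothness.

| Assumption | Target in expectation | Earlier lower bound | Optimal complexity |
|---|---|---|---|
| $\mu$-strongly convex average | $F(\widehat x)-F_\star\le\varepsilon(F(0)-F_\star)$ | $(n+\sqrt{n\kappa})\log\frac1\varepsilon$ | $\Theta(n^{3/4}\sqrt\kappa\log\frac1\varepsilon)$ |
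| Convex average | $F(\widehat x)-F_\star\le\varepsilon LR^2$ | $n+\sqrt{n/\varepsilon}$ | $\Theta(n^{3/4}/\sqrt\varepsilon)$ |
| $\mu$-strongly convex–concave components | $\lVert\widehat x-x_\star\rVert^2\le\varepsilon\lVert x_\star\rVert^2$ | $(n+\kappa)\log\frac1\varepsilon$ | $\Theta(\sqrt n\,\kappa\log\frac1\varepsilon)$ |
| Convex–concave components | $\lVert G(\widehat x)\rVert\le\varepsilon LR$ | $n+1/\varepsilon$ | $\widetilde\Theta(\sqrt n/\varepsilon)$ |

**Corollary 4 (Individual smoothness).** *Let $n\ge12$. For a universal $c_0>0$, the first and third rates in Table 1 hold when $\kappa\ge\sqrt n$ and $\varepsilon\le c_0$. The other two hold when $\varepsilon\le c_0/\sqrt n$. All four lower bounds use quadratic components.*

## 4 Proof ideas

### 4.1 Averaging large errors over independent copies

In a direct sum of independent instances with independent samples, the squared norm of the noise is an average. It therefore concentrates, even if each copy has rare large errors. A query to the sum is one query to each copy, so no copy becomes easier. A rare correcting response removes the remaining tail without introducing bias.

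### 4.2 Samples as coordinates

Averaging does not control the Lipschitz constant, because two points may differ only in the copies where the sample is large. We use the direct sum $L^2(\Omega^M;E)$, where $\Omega$ is the original sample space. A point is now a function $u$ of $M$ old samples, and a new sample is an index $j\le M$.

If $u$ does not depend on $\omega_j$, we define its noise to be the function $\omega\mapsto\zeta(u(\omega);\omega_j)$. On this subspace, the mean-square assumptions are exactly a norm bound and a Lipschitz bound. The noise is also orthogonal to the subspace, which lets us extend it to a gradient field with the same constants. Projecting onto functions of low degree makes the average over $j$ small, so it can be subtracted.

After a random rotation and a small oscillating perturbation, every regular algorithm follows some linear method. The loss in $L^2(\Omega^M;E)$ is the *expected* loss of that method on the original instance. Choosing the coefficients adaptively therefore gains nothing.

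### 4.3 A tree for reused components

Label the edges below each vertex of an $n$-ary tree by $1,\dots,n$, and give the edges labeled $i$ to component $i$. Each component has adjacency norm at most $2$. On vectors that are constant on each level, the average acts as a chain with coupling $n^{-1/2}$.

A sequence of queries reaches only those vertices whose labels occur in that sequence in order. Reaching half of level $t$ therefore takes order $nt$ queries. To handle arbitrary algorithms, we add many copies of the tree with zero right-hand side. A useful contribution from random queries then causes a larger error in those copies.

## 5 Relation to previous lower bounds

The closest work is Anonymous (2026), which proves almost-sure counterparts of the bounds of Arjevani et al. (2023) and of the PL and convex rates. Theorems 1 and 2 replace class-specific constructions by transformations that preserve the budget and the risk. That paper also treats retained samples, higher-order smoothness, and unrestricted algorithms under (4), which Theorem 2 does not.

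Direct sums of hard chains are familiar from finite-sum lower bounds (Woodworth & Srebro, 2016; Fang et al., 2018). Planting one instance among simulated copies is a standard argument in complexity theory. Random rotations follow Woodworth & Srebro (2016) and Carmon et al. (2020), and our simulation by Gaussian vectors is related to the block Krylov reduction of Chewi et al. (2023). Lemma 7 adapts the convex-envelope extension of Azagra et al. (2018). Lemma 8 uses the decomposition of Efron & Stein (1981), and Lemma 9 uses random Fourier features (Rahimi & Recht, 2007).

Under average smoothness, the factors $n^{3/4}$ and $\sqrt n$ are known to be necessary for span-type algorithms (Zhou & Gu, 2019; Han et al., 2024). Under individual smoothness, Woodworth & Srebro (2016) obtain $\sqrt{n\kappa}$ for minimization and Han et al. (2024) obtain $n+\kappa$ for saddle problems. Peng et al. (2026) settle nonconvex and PL sums, and strongly convex averages with $\kappa\le\sqrt n$. Corollary 4 covers the remaining strongly convex range. It also excludes the faster linear-system solvers whose possibility Zhou (2026) raises.

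Our tree operators are the creation operators of free probability (Voiculescu et al., 1992). The symmetric chain is the classical one (Nesterov, 2004), with the root condition used by Anonymous (2026).

## 6 Discussion

For problems closed under direct sums, an almost-sure radius bound has no worst-case value beyond the variance bound it implies. Samplewise smoothness behaves in the same way under the conditions of Theorem 2.

The results have limits. A Lipschitz bound on the Hessian is not preserved by direct sums. The constructions need very large dimensions and do not preserve convexity of individual samples. Theorem 3 concerns linear fields, and a general transfer for nonlinear finite sums remains open. We also do not know whether regularity or the factor two can be removed from Theorem 2.

## References

A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.

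Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. *ICML*, 2018.

Anonymous. Optimal stochastic optimization with bounded gradient noise. Under review, 2026.

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 274, 2018.

X. Cai, A. Alacaoglu, and J. Diakonikolas. Variance reduced Halpern iteration for finite-sum monotone inclusions. *ICLR*, 2024.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

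B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9:586–596, 1981.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

Y. Han, G. Xie, and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. *Journal of Machine Learning Research*, 25, 2024.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

D. Voiculescu, K. Dykema, and A. Nica. *Free Random Variables*. American Mathematical Society, 1992.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

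D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.

Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

## A From variance to radius

**Lemma 5 (Unbiased removal of a tail).** *Let $\zeta$ satisfy (1). Suppose $\rho\ge\sigma$, $0<\delta<1$, and $\mathbb P(\|\zeta(x;\xi)\|>\rho)\le\delta$ for every $x$. There is an unbiased noise $\zeta'$ that satisfies (1), has norm at most $\rho$, and differs from $\zeta$ with probability at most $2\sqrt\delta$ at each fixed $x$.*

*Proof.* Put $m(x)=\mathbb E[\zeta\mathbf 1\{\|\zeta\|\le\rho\}]$. Unbiasedness and Cauchy–Schwarz give $\|m(x)\|\le\sigma\sqrt\delta$. Add to the sample an independent coin with probability $\sqrt\delta$ of heads. Set

$$\zeta'=-\frac{1-\sqrt\delta}{\sqrt\delta}\,m(x)\quad\text{on heads},\qquad \zeta'=\zeta\mathbf 1\{\|\zeta\|\le\rho\}\quad\text{on tails}.$$

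The mean is zero. On heads the norm is at most $\sigma$. On tails the norm is at most $\rho$ and the conditional second moment is at most $\sigma^2$. The probability of a change is at most $\delta+\sqrt\delta$. □

Couple runs with $\zeta$ and $\zeta'$ using the same samples and the same seed. The points of a round are fixed before its sample is drawn, so the runs differ with probability at most $2NK\sqrt\delta$. Applying the lemma to every member of a prior thus lowers its level by at most $e=2NK\Lambda\sqrt\delta$.

**Proof of Theorem 1.** Since (3) implies (1), we have $\mathcal R^{\rm as}\le\mathcal R^{\rm ms}$. The case $\sigma=0$ is immediate. Otherwise take a prior satisfying (1) with level $r$ and cap $\Lambda$, and fix $\delta,\eta\in(0,1)$. By Markov's inequality, Lemma 5 applies with $\rho=\sigma/\sqrt\delta$. It gives a prior $\pi$ of level $r-e$ whose noise satisfies (1) and is bounded by $\rho$.

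Draw $k+1$ independent members of $\pi$. Give the first $k$ of them weight $(1-\eta)/k$ each and independent samples. Give the last weight $\eta$ and no noise.

An algorithm for this direct sum yields an algorithm for any one of the first $k$ summands: draw the other summands privately and simulate their responses. Each of these summands therefore has expected capped loss at least $r-e$. By concavity of $\min\{\cdot,\Lambda\}$, the sum has level $(1-\eta)(r-e)$.

For fixed summands and a fixed point, the squared norm of the noise is

$$\frac{1-\eta}{k}\sum_{i=1}^k\|\zeta_i(x_i;\xi_i)\|^2.$$

Its mean is at most $(1-\eta)\sigma^2$ and its variance is at most $\rho^2\sigma^2/k$. It exceeds $\sigma^2$ with probability at most $\rho^2/(k\eta^2\sigma^2)$, which is at most $\delta$ for large $k$.

Apply Lemma 5 again, now with radius $\sigma$. The resulting prior satisfies (3) and has level $(1-\eta)(r-e)-e$. Let $\delta$ and $\eta$ tend to zero. □

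## B Interactions with a randomly rotated instance

Let a Euclidean space be split into orthogonal blocks, and let $O$ act by an independent Haar orthogonal map on each block. An algorithm submits points $q_j$, and we write $x_j=O^\top q_j$. Between submissions it receives scalars and vectors $Ov$. The scalars and the vectors $v$ are functions of the points $x_j$ so far, the algorithm's other choices, and fresh samples. Assume that each block's dimension exceeds the total number of points and vectors.

**Lemma 6 (Gaussian simulation).** *The interaction can be realized together with standard Gaussian vectors $\gamma_j$, each independent of everything preceding $x_j$, so that the following holds. In each block, $x_j$ lies in the span of $\gamma_1,\dots,\gamma_j$ and the earlier vectors $v$. Each fresh sample remains independent of everything preceding it.*

*Proof.* Work in one block, and let $V$ be the span of the earlier $x_j$ and $v$. Given the history in both frames, $O$ is known on $V$ and is a uniform isometry from $V^\perp$ onto $(OV)^\perp$. This follows by induction. Revealing the image or preimage of one vector determined by the history leaves a uniform isometry between the remaining complements.

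We may therefore generate $O$ as the interaction proceeds. Split a new point as $q=q'+q''$, with $q'\in OV$ and $q''\perp OV$. Then $O^\top q'\in V$, while $O^\top q''$ is uniform on a sphere in $V^\perp$. Generate the latter by projecting a new Gaussian vector onto $V^\perp$ and rescaling. Hence $x_j\in V+\mathbb R\gamma_j$, and induction proves the claim. □

## C Samplewise smooth scalar losses

### C.1 Extending a normal field

**Lemma 7 (Extension with the same constants).** *Let $V$ be a subspace of a Euclidean space. Let $Z:V\to V^\perp$ be $H$-Lipschitz, with $H>0$ and $\|Z\|\le s$. There is an $s$-Lipschitz function $\varphi$ with $H$-Lipschitz gradient such that $\varphi=0$ and $\nabla\varphi=Z$ on $V$.*

*Proof.* For $u,w\in V$ define

$$l_u(x)=\langle Z(u),x-u\rangle-\frac H2\|x-u\|^2,\qquad h_w(x)=\max_{\|p\|\le s}\Big\{\langle p,x-w\rangle-\frac{\|p-Z(w)\|^2}{2H}\Big\}.$$

The function $h_w$ is $s$-Lipschitz. Its gradient is $H$-Lipschitz, since it is a translate of the conjugate of a $1/H$-strongly convex function. Both $l_u$ and $h_u$ have value zero and gradient $Z(u)$ at $u$.

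We claim that $l_u\le h_w$. For $\|p\|\le s$, Young's inequality gives

$$h_w(x)-l_u(x)\ge\langle p,u-w\rangle-\frac{\|p-Z(u)\|^2+\|p-Z(w)\|^2}{2H}.$$

If $u=w$, take $p=Z(u)$. Otherwise put $d=\|Z(u)-Z(w)\|$ and

$$p=\frac{Z(u)+Z(w)}2+\frac d2\,\frac{u-w}{\|u-w\|}.$$

Orthogonality gives $\|p\|^2=(\|Z(u)\|^2+\|Z(w)\|^2)/2\le s^2$. The lower bound becomes $d\|u-w\|/2-d^2/(2H)$, which is nonnegative.

Thus $h=\inf_wh_w$ is finite and $s$-Lipschitz, and it satisfies $h(x+y)+h(x-y)\le2h(x)+H\|y\|^2$. Let $\varphi$ be the largest function below $h$ for which $\varphi+\frac H2\|\cdot\|^2$ is convex. It exists because this family contains every $l_u$ and is closed under suprema. For fixed $y$, the family also contains

$$x\mapsto\varphi(x+y)-s\|y\|,\qquad x\mapsto\tfrac12\big[\varphi(x+y)+\varphi(x-y)-H\|y\|^2\big].$$

Maximality shows that $\varphi$ is $s$-Lipschitz. Together with the convexity condition, it also gives

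$$|\varphi(x+y)+\varphi(x-y)-2\varphi(x)|\le H\|y\|^2.$$

Every mollification of $\varphi$ therefore has Hessian norm at most $H$, so $\nabla\varphi$ is $H$-Lipschitz. Finally, $l_u\le\varphi\le h_u$ determines the value and gradient at $u$. □

### C.2 A finite population of smooth samples

Consider an instance whose noise has a finite sample space $\Omega$ with positive probabilities. Assume it satisfies (1) with $s$ and (2) with $H>0$. The direct sum of copies indexed by $\Omega^M$, weighted by the product law, has

$$E_M=L^2(\Omega^M;E),\qquad G_M(u)(\omega)=G(u(\omega)),\qquad \ell_M(u)=\mathbb E\,\ell(u(\omega)).$$

Let $V_j$ consist of the functions that do not depend on $\omega_j$, and let $P_j$ be the orthogonal projection onto $V_j$. For $u\in V_j$ put $Z_j(u)(\omega)=\zeta(u(\omega);\omega_j)$. Integrating over $\omega_j$ first shows that $Z_j$ maps into $V_j^\perp$, is bounded by $s$, and is $H$-Lipschitz.

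**Lemma 8 (Centering).** *Fix $N$ and $R_0$. There are bounded functions $\psi_1,\dots,\psi_M$ on $E_M$ with sum zero such that, uniformly in $j$ as $M\to\infty$,*

$$\sup\|\nabla\psi_j\|\le s+o(1),\qquad \operatorname{Lip}(\nabla\psi_j)\le2H+o(1),\qquad \|\nabla\psi_j(u)-Z_j(u)\|=o(1).$$

*The last estimate is uniform over $u\in V_j$ that have norm at most $R_0$ and depend on at most $N-1$ coordinates. With general vector fields in place of $\nabla\psi_j$, the Lipschitz constant can be $H+o(1)$.*

*Proof.* The projections $P_j$ commute. They decompose each $v$ orthogonally as $\sum_{A\subseteq[M]}v_A$, where $(I-P_j)v_A=\mathbf 1\{j\in A\}v_A$. Put $\Pi v=\sum_{|A|\le N}v_A$. This projection fixes every function of at most $N$ coordinates, and

$$\sum_j\|(I-P_j)\Pi v\|^2=\sum_{|A|\le N}|A|\,\|v_A\|^2\le N\|v\|^2. \tag{5}$$

Let $\varphi_j$ extend $Z_j$ as in Lemma 7. With $R=M^{1/4}$, set

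$$\rho(x)=\frac{x}{\sqrt{1+\|x\|^2/R^2}},\qquad m_j(x)=\varphi_j(\rho(\Pi x)),\qquad \overline m=\frac1M\sum_jm_j.$$

Direct differentiation gives $\|\rho\|\le R$, $\|D\rho\|\le1$, and $\operatorname{Lip}(D\rho)\le3/R$. Hence $m_j$ is bounded, $\|\nabla m_j\|\le s$, and $\nabla m_j$ is $H'$-Lipschitz with $H'=H+3s/R$.

Since $\varphi_j$ vanishes on $V_j$, we have $|m_j(x)|\le s\|(I-P_j)\rho(\Pi x)\|$. The point $\rho(\Pi x)$ lies in the range of $\Pi$. Thus (5) and Cauchy–Schwarz give $\sup|\overline m|\le sR\sqrt{N/M}=o(1)$. The descent inequality now yields

$$\|\nabla\overline m\|^2\le2H'(\overline m-\inf\overline m)=o(1)$$

uniformly. The functions $\psi_j=m_j-\overline m$ therefore satisfy the first two estimates.

For $u$ as in the statement, $\Pi$ fixes both $u$ and $Z_j(u)$, and $\rho(u)\in V_j$. Consequently

$$\nabla m_j(u)=\Pi\,D\rho(u)\,Z_j(\rho(u))=Z_j(u)+o(1).$$

For general fields, take $\Pi Z_j(P_jx)$ and subtract its average over $j$. By duality, (5) implies

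$$\Big\|\frac1M\sum_j\Pi v_j\Big\|\le\sqrt{N/M}\,\max_j\|v_j\|\qquad(v_j\in V_j^\perp).$$

The subtracted field is thus bounded by $s\sqrt{N/M}$ and is $H\sqrt{N/M}$-Lipschitz. □

### C.3 A small field that bounds the coefficients

On $\mathbb R^d$, let $U$ be Haar orthogonal and let $\phi$ have independent uniform coordinates in $[0,2\pi]$. With the sine applied coordinatewise, define

$$w(x)=d^{-1/2}U^\top\sin(\nu\sqrt d\,Ux+\phi).$$

**Lemma 9 (Oscillating field).** *The field $w$ is the gradient of a bounded function with mean zero. It has norm at most one and is $\nu$-Lipschitz. For fixed $x$ and $v$, $\mathbb E\langle w(x),v\rangle^2=\|v\|^2/(2d)$. As $d\to\infty$,*

$$\langle w(x),w(x')\rangle-\tfrac12e^{-\nu^2\|x-x'\|^2/2}\longrightarrow0$$

*in probability, at a rate that is uniform over fixed $x,x'$ of norm at most $B$.*

*Proof.* A potential is $-(\nu d)^{-1}\sum_i\cos(\nu\sqrt d(Ux)_i+\phi_i)$. The norm and Lipschitz bounds are immediate. Given $U$, the sines are independent with mean zero and variance $1/2$, which gives the second-moment identity.

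Given $U$, the inner product is an average of $d$ independent terms in $[-1,1]$, with means $\frac12\cos(\nu\sqrt d(U(x-x'))_i)$. Write $U(x-x')=\|x-x'\|\gamma/\|\gamma\|$ with $\gamma$ standard Gaussian. Replacing $\sqrt d/\|\gamma\|$ by one changes the average of these means by at most

$$\nu B\,\big|\sqrt d/\|\gamma\|-1\big|\,\|\gamma\|_1/d,$$

which tends to zero in probability. Chebyshev's inequality and $\mathbb E\cos(a\gamma_1)=e^{-a^2/2}$ finish the proof. □

### C.4 Proof of Theorem 2

We may assume $r>0$. Since $\eta$ is arbitrary, we may also assume $H>0$. Choose $a\in(0,1)$ and $r'<r$ with $a^2r'>r-\eta$. Then choose $\nu,\alpha>0$ with

$$Ke^{-\nu^2/(2B^2)}\le\tfrac12,\qquad \alpha<(1-a)\sigma,\qquad \alpha\nu<\eta.$$

Consider square arrays $\Gamma$, indexed by the $NK$ queries and the output, that are strictly lower triangular in the round index and have entries bounded by $3B/\alpha$. For these arrays, $(I+\lambda\Gamma)^{-1}$ and $(I+\lambda\Gamma)^{-1}\Gamma$ have entries bounded by a constant $C=C(B,\alpha,\lambda,N,K)$. Let $\mathcal C$ be the compact set of linear methods whose coefficients are bounded by $C$.

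**Reduction to one instance with finitely many samples.** Fix a member of the given prior. Let $\zeta_m$ be the conditional expectations of its noise along increasing finite partitions that generate the sample $\sigma$-field. They are unbiased and satisfy (1) and (2), by Jensen's inequality.

Suppose $c_m\to c$ in $\mathcal C$. The run of $c_m$ with noise $\zeta_m$ converges in $L^2$ to the run of $c$ with noise $\zeta$. Indeed, for random queries $x^m,x$ independent of the current sample,

$$\|\zeta_m(x^m)-\zeta(x)\|_{L^2}\le H\|x^m-x\|_{L^2}+\|\zeta_m(x)-\zeta(x)\|_{L^2}.$$

The last term tends to zero by martingale convergence and dominated convergence. Since $G$ is Lipschitz, induction over rounds gives the claim. The same argument applies with $\zeta_m=\zeta$. Hence the capped risk is continuous on $\mathcal C$, and the capped risks for $\zeta_m$ converge to it uniformly.

Apply the strong law of large numbers in the Banach space of continuous functions on $\mathcal C$, followed by this approximation. We obtain finitely many instances, with finite sample spaces, whose average risk exceeds $r'$ throughout $\mathcal C$. Form their direct sum with independent samples and equal weights totaling $a^2$. Add a noiseless instance of weight $1-a^2$.

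The resulting noise satisfies (1) with $a\sigma$ and (2) with $H$. A linear method acts separately on the summands, so $\mathbb E\ell(\widehat x_c)\ge a^2r'$ for all $c\in\mathcal C$.

All queries and outputs of these methods lie in a ball, of radius $R_0$ say. The Lipschitz minorants $\inf_z\{\ell(z)+m\|x-z\|\}$ converge to $\ell$ uniformly on that ball. There is therefore a Lipschitz function $\ell_0\le\ell$ with

$$\min_{c\in\mathcal C}\mathbb E\ell_0(\widehat x_c)>r-\eta. \tag{6}$$

**The hard prior.** Apply Lemma 8 to this instance. Extend the instance on $E_M$ to $E_M\times\mathbb R^D$, and let $d$ be the total dimension. A sample consists of a uniform index $j\in[M]$ and an independent field $w$. At $x=(y,z)$ its noise is

$$(\nabla\psi_j(y),0)+\alpha w(x).$$

For large $M$, Lemmas 8 and 9 give the first assertion of the theorem, and also its variant for general fields. Rotate the instance and the noise by a Haar orthogonal map. We describe the interaction in the unrotated frame.

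**Regular algorithms follow linear methods.** Discard repeated points within a round, and give unused positions zero coefficients. Write $x_{tk}=(y_{tk},z_{tk})$ for the queries and $(j_t,w_t)$ for the samples. Put

$$g_{tk}=G_M(y_{tk})+\nabla\psi_{j_t}(y_{tk}),\qquad w_{tk}=w_t(x_{tk}).$$

The response is $\lambda x_{tk}+(g_{tk}-\lambda y_{tk},0)+\alpha w_{tk}$. By Lemma 6 and induction, each query and the output have the form

$$x_{tk}=\sum_m\beta_{tk,m}\frac{\gamma_m}{\sqrt d}+\sum_{s<t}\sum_l\Gamma_{tk,sl}\big[(g_{sl}-\lambda y_{sl},0)+\alpha w_{sl}\big]. \tag{7}$$

There are at most $NK+B+1$ Gaussian vectors, including those for the free value queries.

Fix $M$ and let $D\to\infty$. Consider the vectors $\gamma_m/\sqrt d$ and $w_{tk}$. Condition on the past of each new Gaussian vector or sample, and use Lemma 9. The following limits hold in probability, uniformly over regular algorithms.

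- The projections of these vectors onto $E_M$ tend to zero.
- Each $\|\gamma_m\|/\sqrt d$ tends to one.
- Inner products between distinct vectors tend to zero, except among the $w_{tk}$ of one round.
- Within a round, the Gram matrix approaches one with diagonal $1/2$ and off-diagonal row sums at most $1/4$. This uses the separation of the points and the choice of $\nu$.

With probability tending to one, the $\mathbb R^D$-components of these vectors therefore have Gram matrix at least $I/8$. Project (7) onto $\mathbb R^D$ and use $\|x_{tk}\|\le B$. This gives

$$\sum_m\beta_{tk,m}^2+\alpha^2\sum_{s,l}\Gamma_{tk,sl}^2\le8B^2.$$

Projection onto $E_M$ then gives $(I+\lambda\Gamma)y=\Gamma g+o_D(1)$ for the stacked vectors. Hence, for a random $c\in\mathcal C$,

$$y_{tk}=\sum_{s<t}\sum_lc_{tk,sl}\,g_{sl}+o_D(1). \tag{8}$$

**Comparison with the original instance.** The indices $j_1,\dots,j_N$ are distinct with probability at least $1-N^2/M$. On this event, define for every $c\in\mathcal C$

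$$Y_{tk}=\sum_{s<t}\sum_lc_{tk,sl}\big[G_M(Y_{sl})+Z_{j_s}(Y_{sl})\big],$$

and let $\widehat Y_c$ be the output. By induction, $Y_{tk}$ depends only on $\omega_{j_1},\dots,\omega_{j_{t-1}}$, so the recursion is well defined. Evaluated at $\omega$, it is the run of $c$ on the reduced instance with samples $\omega_{j_1},\dots,\omega_{j_N}$. In particular $\|Y_{tk}\|\le R_0$, and $\widehat Y_c(\omega)$ has the law of $\widehat x_c$.

Lemma 8 gives $\nabla\psi_{j_t}(Y_{tk})=Z_{j_t}(Y_{tk})+o_M(1)$ simultaneously for all $c\in\mathcal C$. We may therefore use the random array from (8). The fields $G_M+\nabla\psi_j$ have a Lipschitz constant independent of $M$ and $D$. Induction over rounds yields

$$\|\widehat y-\widehat Y_c\|=o_M(1)+o_D(1).$$

The algorithm's loss is at least

$$\ell_M(\widehat y)\ge\mathbb E_\omega\ell_0(\widehat Y_c(\omega))-\operatorname{Lip}(\ell_0)\,\|\widehat y-\widehat Y_c\|.$$

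Choose $M$ large and then $D$ large. By (6), this is at least $r-\eta$ with probability at least $1-\eta$. □

## D Finite sums on a tree

### D.1 Proof of Theorem 3

**The components.** Let $\mathcal V$ be the set of words over $[n]$ of length at most $T$. On $\mathbb R^{\mathcal V}$, let $\Pi_t$ project onto words of length $t$. Define $S_ie_v=e_{vi}$ for $|v|<T$ and $S_ie_v=0$ for $|v|=T$. Put

$$D=\sum_tJ_{tt}\Pi_t,\qquad C_i=\sqrt n\sum_{t<T}\big(J_{t+1,t}S_i\Pi_t+J_{t,t+1}\Pi_tS_i^\top\big).$$

Since $\|S_i\|\le1$, assertion 1 holds. The two blocks consist of the words of even and of odd length.

Averaging over $i$ replaces $\sqrt nS_i$ by $S=n^{-1/2}\sum_iS_i$. For $t<T$, this operator maps level $t$ isometrically into level $t+1$. At each level $t$, choose an orthonormal basis of the vectors annihilated by $S^\top$. As $v$ ranges over these bases, the chains $v,Sv,\dots,S^{T-t}v$ form an orthonormal basis of $\mathbb R^{\mathcal V}$. On each chain, the average matrix acts as the principal submatrix of $J$ indexed by $t,\dots,T$.

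The chain starting at the empty word is $u_t=n^{-t/2}\sum_{|v|=t}e_v$. With right-hand side $(Jz)_0u_0$, the solution is $y_\star=\sum_tz_tu_t$.

Now let these operators act on the left of $|\mathcal V|\times k$ matrices, with the Frobenius norm. Set $b=(Jz)_0u_0e_1^\top$, so that $x_\star=y_\star e_1^\top$. Rotate the even and odd blocks by independent Haar maps. Assertions 1 and 2 hold for the resulting sum. We give $b$ to the algorithm and work in the unrotated frame.

**Reachable words.** Let $i_1,\dots,i_N$ be the indices selected. Let $\mathcal W_m\subseteq\mathcal V$ consist of the empty word and all words $i_{s_1}\cdots i_{s_t}$ with $1\le s_1\le\dots\le s_t\le m$. This set is closed under deleting the last letter and, within $\mathcal V$, under appending $i_m$. Vectors supported on it therefore form an invariant subspace for $D+C_{i_m}$.

Let $\gamma_1,\dots,\gamma_{N+1}$ be the Gaussian matrices of Lemma 6. Consider the linear space

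$$\mathcal L_m=\Big\{ye_1^\top+\sum_{j\le m}M_j\gamma_j:\ \operatorname{supp}y\subseteq\mathcal W_m,\ M_j\in\mathbb R^{\mathcal V\times\mathcal V}\Big\}.$$

It contains $b$ and $\mathcal L_{m-1}$. It is invariant under the two block projections and under $D+C_{i_m}$, hence also under the resolvents of that operator. By Lemma 6 and induction, query $m$ and its vector responses lie in $\mathcal L_m$. Thus

$$\widehat x=ye_1^\top+M\Gamma,\qquad\operatorname{supp}y\subseteq\mathcal W_N,$$

where $\Gamma$ stacks $\gamma_1,\dots,\gamma_{N+1}$ and $M$ is a random matrix.

For $t\ge12N/n$ and $n\ge12$, the number of words of length $t$ in $\mathcal W_N$ is at most

$$\binom{N+t-1}{t}\le\Big(\frac{e(N+t)}t\Big)^t\le\Big(\frac{en}6\Big)^t\le\frac{n^t}2.$$

The vector $y_\star$ equals $z_tn^{-t/2}$ at every word of length $t$. Therefore

$$\|y-y_\star\|^2\ge\frac12\sum_{t\ge12N/n}z_t^2. \tag{9}$$

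**The Gaussian part.** Write $\Gamma=[g\ \ \Gamma']$, separating its first column. Its entries are independent standard Gaussians, and its number of rows does not depend on $k$. Thus $\Gamma'\Gamma'^\top/k\to I$ and $gg^\top/k\to0$ in probability. For large $k$, the event $\Gamma'\Gamma'^\top\succeq gg^\top$ has probability at least $1/2$.

On this event, $\|M\Gamma'\|_F\ge\|Mg\|$ simultaneously for all $M$. Consequently

$$\|\widehat x-x_\star\|^2=\|y-y_\star+Mg\|^2+\|M\Gamma'\|_F^2\ge\tfrac12\|y-y_\star\|^2.$$

Together with (9), this proves assertion 3. □

### D.2 Proof of Corollary 4

Set $\tau=L/(8\sqrt n)$ and $t_0=\lceil12N/n\rceil$, and let $0<\mu\le L/\sqrt n$. We use two matrices. In both, $z_t=q^t$ with $q=e^{-\theta}$.

**Minimization.** Define $\theta>0$ by $\mu=2\tau(\cosh\theta-1)$, so that $\theta\le\sqrt{\mu/\tau}$. Let $J$ have off-diagonal entries $-\tau$ and diagonal entries $\mu+2\tau$, except for

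$$J_{00}=\mu+\tau,\qquad J_{TT}=\mu+2\tau-\tau q.$$

Diagonal dominance gives $J\succeq\mu I$, and substitution gives $Jz=\mu(1-q)^{-1}e_0$. The lifted fields are gradients of quadratics whose average is $\mu$-strongly convex. For large $T$,

$$F(0)-F_\star=\frac{\mu}{2(1-q)}\le\mu\|x_\star\|^2.$$

**Saddle problems.** Define $\theta>0$ by $\mu=2\tau\sinh\theta$, so that $\theta\le\mu/(2\tau)$. Set $J_{t,t+1}=\tau$, $J_{t+1,t}=-\tau$, and $J_{tt}=\mu$, except for $J_{TT}=\mu+\tau q$. Then $Jz=(\tau/q)e_0$. Write $x=(u,v)$ in the two blocks. We have $G_i=(\nabla_uf_i,-\nabla_vf_i)$, where

$$f_i(u,v)=\tfrac12\langle u,Du\rangle+\langle u,C_iv\rangle-\tfrac12\langle v,Dv\rangle-\langle b,u\rangle.$$

Every $f_i$ is $\mu$-strongly convex–concave.

**Lower bounds.** In both cases $\|D+C_i\|\le\mu+2\tau+2\tau\sqrt n\le L$. Choose $T$ large enough that $\sum_{t\ge t_0}z_t^2\ge\frac12q^{2t_0}\|z\|^2$. Theorem 3 gives, with probability at least $1/2$,

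$$\|\widehat x-x_\star\|^2\ge\tfrac18e^{-2\theta t_0}\|x_\star\|^2. \tag{10}$$

In the first and third rows of Table 1, the expected relative error is therefore at least $e^{-2\theta t_0}/32$. For the first row this uses $F(x)-F_\star\ge\frac\mu2\|x-x_\star\|^2$. Since $\theta\le4$, attaining $\varepsilon\le e^{-24}$ requires

$$N\ge\frac{n}{48\theta}\log\frac1\varepsilon.$$

Substituting $\theta\le(8\sqrt n/\kappa)^{1/2}$ and $\theta\le4\sqrt n/\kappa$ gives the two rates.

For the other rows, take $N\ge n$, so that $t_0\le13N/n$, and rescale $z$ to have norm $R$. Choose $\mu=\tau/t_0^2$ for minimization and $\mu=\tau/t_0$ for saddle problems. Then $\theta t_0\le1$. By (10), strong convexity, and $\|G(x)\|\ge\mu\|x-x_\star\|$, the two instances respectively satisfy

$$\mathbb E[F(\widehat x)-F_\star]=\Omega\Big(\frac{n^{3/2}LR^2}{N^2}\Big),\qquad \mathbb E\|G(\widehat x)\|=\Omega\Big(\frac{\sqrt n\,LR}{N}\Big).$$

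When $\varepsilon\le c_0/\sqrt n$, these bounds at $N=n$ exclude all smaller budgets. They then give the second and fourth lower bounds.

**Upper bounds.** The matching bounds are published results for $L$-smooth components, with the targets in Table 1.

- Allen-Zhu (2018) gives $O((n+n^{3/4}\sqrt\kappa)\log(1/\varepsilon))$ queries for a strongly convex average, and $O(n+n^{3/4}/\sqrt\varepsilon)$ for a convex average.
- Alacaoglu & Malitsky (2022) give $O((n+\sqrt n\,\kappa)\log(1/\varepsilon))$ for strongly monotone sums.
- Cai et al. (2024) give $\widetilde O(n+\sqrt n/\varepsilon)$ for the residual of monotone sums.

In the stated parameter ranges, the additive terms $n$ are absorbed. □
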